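# STABLE AGGREGATION IN COALITIONAL PERSONALIZED FEDERATED LEARNING: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks which aggregation rules guarantee that self-interested agents with heterogeneous priors can settle into stable learning coalitions. We consider all anonymous weighted averages in which a newcomer never increases the weight of an existing member. In every dimension $d\ge2$, such a rule guarantees a Nash stable coalition structure if and only if each peer in a coalition of size $m$ has weight $t/\sqrt{m(m-1)}$ for a constant $t$. Under these rules, selfish moves always converge, without payments and without knowledge of the priors by the server. Convergence extends to arbitrary sample sizes and correlated priors. With equal sample sizes and $t=1$, some stable structure is within a logarithmic factor of the optimum of federated averaging. Federated averaging itself can have no Nash stable structure on the line, and no individually rational and individually stable structure in the plane.

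## 1 INTRODUCTION

In Federated Learning (FL), a server combines models that clients have trained on private data, most commonly by federated averaging (FedAvg) (McMahan et al., 2017). Averaging lowers variance, but it introduces bias when the clients differ. A self-interested client therefore cares about whom she is averaged with, and she may leave for a better group.

Coalitional personalized federated learning (CPFL) (Anonymous) describes this situation as a hedonic game among agents with different prior means. For equal sample sizes and one-dimensional parameters, that work gives an algorithm, BISCAN, for finding an individually stable and in-coalition core stable structure. It leaves higher dimensions open, and it fixes FedAvg throughout.

However, the aggregation rule is the server's choice, and this choice determines the agents' preferences. We therefore ask: **which averaging rules guarantee a stable coalition structure, whatever the priors are?** We use Nash stability, which does not rely on coalitions vetoing newcomers. The answer is a single one-parameter family. Its weights are proportional to the geometric mean of the FedAvg weight $1/m$ and the leave-one-out weight $1/(m-1)$. We call its members **Helmert rules**, because $1/\sqrt{m(m-1)}$ is the normalization in Helmert's orthogonal transformation (Lancaster, 1965).

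**Contributions.** We show that selfish moves converge under Helmert rules in every dimension, with an extension to arbitrary sample sizes and priors (Theorem 3.1), and we bound the resulting error (Proposition 3.2). Our main result is the converse: every other monotone rule has a planar instance without a Nash stable structure (Theorem 4.1). For FedAvg, even the weaker stability sought by BISCAN can be unattainable in the plane (Theorem 5.1). This gives a negative answer to the high-dimensional existence problem of CPFL for atomic agents.

### 1.1 Related Work

**Hedonic Games in Federated Learning.** Donahue & Kleinberg (2021) introduced model-sharing games with a common prior. They also study interpolation between local and coalition models, as do Mansour et al. (2020), and show that the grand coalition is individually stable when each agent's weight is tuned optimally to the prior. Our rules are fixed before the priors are known. Hasan (2026) obtains Nash stability from monetary transfers that make utilities symmetric and additively separable, the classical case of Bogomolnaia & Jackson (2002). Our agents care only about estimation error. Bogomolnaia et al. (2008) study a related location game on the line, with medians in place of means.

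**Rules that Guarantee Equilibria.** The form of our question comes from cost sharing. Chen et al. (2010) and Gopalakrishnan et al. (2014) show that only generalized weighted Shapley rules guarantee pure equilibria, and Kleer & Schäfer (2020) prove an analogue for coordination games on networks. Their counterexamples can choose action sets or individual preferences freely. Here every agent may join every coalition, and a counterexample can choose only points in the plane. Our positive results use potential functions (Monderer & Shapley, 1996), the efficiency argument of Anshelevich et al. (2008), and the sum-of-squares update behind Hartigan's (1975) $k$-means method.

## 2 AGGREGATION RULES: PROBLEM FORMULATION AND PRELIMINARIES

**Notation.** We write $C+k$ and $C-k$ for adding and removing agent $k$, and $m=|C|$. For vectors $(y_k)$, let $y_C$ be their mean over $C$, and let
$$Q_y(C)=\sum_{k\in C}\|y_k-y_C\|^2=\frac1m\sum_{\{k,l\}\subseteq C}\|y_k-y_l\|^2,\qquad Q_y(\emptyset)=0.$$
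The classical update formula is
$$\Big\|\sum_{l\in C}(y_l-y_k)\Big\|^2=m(m-1)\big(Q_y(C)-Q_y(C-k)\big),\qquad k\in C.\tag{1}$$

### 2.1 Agents and Rules

**Local agents.** Agent $k\in[K]$ has a random parameter $\theta_k\in\mathbb R^d$ and a local estimate $\hat\theta_k=\theta_k+\varepsilon_k$, both with finite second moments. Given all parameters, the noises are independent and centered. Let $\sigma_k^2=\mathbb E\|\varepsilon_k\|^2>0$. In mean estimation, $\sigma_k^2$ is inversely proportional to the sample size.

An instance is **standard** if all $\sigma_k^2$ equal $\sigma^2$ and the parameters are independent, with means $x_k$ and common total variance $V$. This is the atomic setting of CPFL. We say that agent $k$ is located at $x_k$. A standard instance is **normalized** if $\sigma^2=1$ and $V=0$.

**Rules.** A rule is a sequence $(w_m)_{m\ge2}$. An agent who is alone keeps her estimate, and otherwise she receives
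$$\tilde\theta_k(C)=\hat\theta_k+w_m\sum_{l\in C}(\hat\theta_l-\hat\theta_k).\tag{2}$$
Each peer has weight $w_m$, and her own estimate has weight $1-\alpha_m$, where $\alpha_m=(m-1)w_m$. Every system of fixed weighted averages that is invariant under relabeling the agents has this form.

**Definition 2.1 (Monotone Rule).** *A rule is monotone if all weights are positive and a newcomer increases none of the existing ones. That is, $0<\alpha_m<1$, $w_{m+1}\le w_m$ and $\alpha_{m+1}\ge\alpha_m$ for all $m\ge2$.*

Examples are FedAvg, $w_m=1/m$, and the interpolation rules $w_m=\beta/m$ and $w_m=\beta/(m-1)$ with $0<\beta<1$. The following rules are also monotone.

**Definition 2.2 (Helmert Rule).** *The Helmert rule with parameter $t\in(0,1]$ is $w_m=t/\sqrt{m(m-1)}$.*

### 2.2 Exact Error Analysis

The error of agent $k$ is $E_k(C)=\mathbb E\|\tilde\theta_k(C)-\theta_k\|^2$. Her **gain** over local training is $u_k(C)=\sigma_k^2-E_k(C)$. The social error $E(\mathcal C)$ of a coalition structure $\mathcal C$, that is, of a partition of $[K]$, is the sum of all errors.

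**Lemma 2.3.** *Let $\gamma_m=m(m-1)w_m^2$ and $\Delta_k(C)=Q_x(C)-Q_x(C-k)$. In a standard instance, for $m\ge2$,*
$$u_k(C)=2\alpha_m\sigma^2-\gamma_m\big(\sigma^2+V+\Delta_k(C)\big).\tag{3}$$

A monotone rule is a Helmert rule exactly when $\gamma_m$ is constant. Indeed, if $\gamma_m=t^2$ for all $m$, then $\alpha_m<1$ forces $t\le1$.

### 2.3 Solution Concepts

In an **improving move**, one agent strictly increases her gain by joining another coalition or by leaving to be alone.

**Definition 2.4 (Stability).** *A structure is Nash stable if it has no improving move. It is individually stable if every improving move into an existing coalition harms a member of that coalition. It is individually rational if all gains are nonnegative.*

Nash stability implies the other two properties. In-coalition core stability, which forbids a subset of a coalition from seceding to its Pareto advantage, also implies individual rationality.

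## 3 STABILITY AND OPTIMALITY WITH HELMERT RULES

### 3.1 Stability Analysis

We first show that Helmert weights suffice. Unequal sample sizes require only that each agent's weight be scaled by her noise level.

**Theorem 3.1.** *Consider any instance and any $\kappa>0$. Let agent $k$ use the weight $\kappa\sigma_k^2/\sqrt{m(m-1)}$ in (2). Then every sequence of improving moves is finite, so a Nash stable structure exists.*

If $\kappa\max_k\sigma_k^2\le1$, all models are convex combinations of local estimates. On standard instances we recover the Helmert rule with $t=\kappa\sigma^2$.

### 3.2 Optimality Analysis

Next, we bound the cost of changing the rule. Let $E^{\rm H}$ and $E^{\rm avg}$ denote the social errors under the Helmert rule with $t=1$ and under FedAvg.

**Proposition 3.2.** *Consider a standard instance under the Helmert rule with $t=1$.*

*(a) From any structure $\mathcal C$, every maximal sequence of improving moves ends at a Nash stable $\mathcal C'$ with*
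$$E^{\rm H}(\mathcal C')\le E^{\rm avg}(\mathcal C)+\sigma^2\sum_{C\in\mathcal C}\ln|C|\le(1+\ln K)\,E^{\rm avg}(\mathcal C).$$

*(b) If $d=1$, a Nash stable $\mathcal C'$ satisfying this bound for every $\mathcal C$ can be computed in $O(K^2)$ operations.*

## 4 CHARACTERIZATION OF STABLE RULES

In this section, we show that no other monotone rule works.

**Theorem 4.1.** *Fix $d\ge2$. For a monotone rule, the following are equivalent:*

*(a) Every standard instance in $\mathbb R^d$ has a Nash stable structure.*

*(b) In every standard instance in $\mathbb R^d$, every sequence of improving moves is finite.*

*(c) The rule is a Helmert rule.*

Our counterexamples are normalized. Each rests on finitely many strict inequalities, so it persists for small $V>0$ and under small changes of the means.

Two lemmas drive the proof. Both concern monotone rules and normalized instances. The first lets us treat a group of identical agents as one object.

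**Lemma 4.2.** *In a Nash stable structure, agents with the same location belong to the same coalition.*

For the second, fix $n\ge2$. Let $A$ consist of $n-1$ agents at one point, and let $i,j$ be two further agents. Denote their distances from $A$ by $r_i,r_j$, and put
$$z=\|x_i-x_j\|^2,\qquad p_i=u_i(A+i),\qquad q_i=u_i(A+i+j),$$
with $p_j,q_j$ defined likewise. Set $\rho_m=2\alpha_m/\gamma_m-1$ and $Z_n=(n+1)\rho_{n+1}-(n-1)\rho_n$.

**Lemma 4.3.** *The following formulas hold, also with $i$ and $j$ exchanged:*
$$p_i=\gamma_n\Big(\rho_n-\frac{n-1}{n}r_i^2\Big),\qquad q_i=\frac{\gamma_{n+1}}{n+1}\Big(Z_n-z+\frac{np_i-p_j}{\gamma_n}\Big).\tag{4}$$
*In particular,*
$$q_i-q_j=\frac{\gamma_{n+1}}{\gamma_n}(p_i-p_j).\tag{5}$$

If $\gamma_{n+1}=\gamma_n$, the two agents affect each other equally. Otherwise, we try to place them so that one pursues the other and the other flees. The main work is to exclude all other stable structures, for arbitrary remaining weights.

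**Corollary 4.4.** *Suppose a monotone rule satisfies Theorem 4.1(a).*

*(a) If the error in a coalition of $m$ agents with the same deterministic parameter tends to zero, then $w_m=1/\sqrt{m(m-1)}$.*

*(b) If an agent's own weight is always at least that of a peer, then every error in every standard instance is at least $(3/2-\sqrt2)\sigma^2$.*

Thus exactly one monotone rule is both stable and consistent. It gives each agent slightly *less* weight on her own estimate than on each peer's.

## 5 DISCUSSIONS IN STABILITY WITH FEDERATED AVERAGING

FedAvg has $\gamma_m=1-1/m$, so it fails Theorem 4.1. Neither restricting to the line nor allowing vetoes is enough by itself to restore stability.

**Theorem 5.1.** *Under FedAvg:*

*(a) Some normalized instance on the line has no Nash stable structure.*

*(b) Some normalized instance in the plane has no structure that is individually rational and individually stable. In particular, none is in-coalition core stable and individually stable.*

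## 6 CONCLUSION

Among monotone averaging rules, the Helmert rules are exactly those that guarantee Nash stability in dimension two and above. They also guarantee convergence, and for $t=1$ the best stable structure loses at most a logarithmic factor against the FedAvg optimum.

As for future work, our positive results concern moves by single agents, and we do not claim in-coalition core stability for Helmert rules. It also remains open to characterize the rules that guarantee Nash stability on the line, or only individual stability.

## REFERENCES

Anonymous. Coalitional personalized federated learning: A hedonic game perspective. Manuscript under double-blind review.

E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing*, 38(4), 2008.

A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2), 2002.

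A. Bogomolnaia, M. Le Breton, A. Savvateev, and S. Weber. Stability of jurisdiction structures under the equal share and median rules. *Economic Theory*, 34, 2008.

H.-L. Chen, T. Roughgarden, and G. Valiant. Designing network protocols for good equilibria. *SIAM Journal on Computing*, 39(5), 2010.

K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*, 2021.

R. Gopalakrishnan, J. R. Marden, and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research*, 39(4), 2014.

J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

P. Kleer and G. Schäfer. Topological price of anarchy bounds for clustering games on networks. arXiv:2011.09717, 2020.

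H. O. Lancaster. The Helmert matrices. *American Mathematical Monthly*, 72(1), 1965.

Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1), 1996.

## APPENDIX

### A.1 Omitted Proofs in Sections 2 and 3

**Proof of Lemma 2.3.** For $l\ne k$ we have $\mathbb E\langle\varepsilon_k,\hat\theta_l-\hat\theta_k\rangle=-\sigma_k^2$. Expanding the squared error of (2) and applying (1) gives, in any instance and for any peer weight $w$,
$$u_k(C)=2(m-1)w\sigma_k^2-m(m-1)w^2\,\mathbb E\big[Q_{\hat\theta}(C)-Q_{\hat\theta}(C-k)\big].\tag{6}$$
In a standard instance, $\mathbb E Q_{\hat\theta}(C)=Q_x(C)+(m-1)(\sigma^2+V)$ for nonempty $C$. This yields (3). □

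**Proof of Theorem 3.1.** Define
$$\Psi(C)=2\sum_{l=1}^{|C|}\sqrt{1-1/l}-\kappa\,\mathbb E Q_{\hat\theta}(C).$$
By (6), $u_k(C)=\kappa\sigma_k^4\big(\Psi(C)-\Psi(C-k)\big)$. This also holds for singletons, where both sides vanish. A move of agent $k$ therefore changes $\sum_{C\in\mathcal C}\Psi(C)$ by her change in gain divided by $\kappa\sigma_k^4$. Improving moves strictly increase this sum, so no structure repeats. □

**Proof of Proposition 3.2.** (a) Let $h_m=2-2\sqrt{1-1/m}$. This sequence decreases, and $h_m\le\ln\frac m{m-1}$ because $1-y\le-\ln y$. Put $\Phi(\emptyset)=0$ and
$$\Phi(C)=Q_x(C)+(m-1)V+\sigma^2\Big(1+\sum_{l=2}^m h_l\Big).$$
By (3), $E_k(C)=\Phi(C)-\Phi(C-k)$, so improving moves decrease $\Phi(\mathcal C)=\sum_C\Phi(C)$. The total FedAvg error of $C$ is $Q_x(C)+(m-1)V+\sigma^2\ge\sigma^2$. Hence
$$\Phi(\mathcal C)\le E^{\rm avg}(\mathcal C)+\sigma^2\sum_C\ln|C|\le(1+\ln K)E^{\rm avg}(\mathcal C).$$

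Now take $C\in\mathcal C'$ with $m\ge2$. Since $\sum_k\Delta_k(C)=\frac m{m-1}Q_x(C)$, its average error is $\bar E=\sigma^2h_m+V+Q_x(C)/(m-1)$. Individual rationality gives $\bar E\le\sigma^2$, so $m\bar E\le(m-1)\bar E+\sigma^2\le\Phi(C)$. A singleton has error exactly $\Phi(C)$. Thus $E^{\rm H}(\mathcal C')\le\Phi(\mathcal C')\le\Phi(\mathcal C)$.

(b) By the above, it suffices to minimize $\Phi$. Take a minimizer, freeze its sizes and centroids, and reassign the sorted agents to the sorted centroids. By the rearrangement inequality, the sum of squared distances does not increase, and recomputing the centroids does not increase it either. So some minimizer consists of consecutive blocks. Dynamic programming over the last block, using prefix sums, finds one in $O(K^2)$ operations. □

### A.2 Omitted Proofs in Section 4

Throughout, the rule is monotone and instances are normalized. Put
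$$g_m=\gamma_m\rho_m=2\alpha_m-\tfrac m{m-1}\alpha_m^2,\qquad G_m=\tfrac m{m-1}\rho_m=\tfrac2{\alpha_m}-\tfrac m{m-1}.$$
By (1) and (3),
$$u_k(C)=\gamma_m(\rho_m-\Delta_k(C))=g_m-w_m^2\Big\|\sum_{l\in C}(x_l-x_k)\Big\|^2=\alpha_m^2\big(G_m-\|x_k-x_{C-k}\|^2\big).\tag{7}$$
In particular,
$$u_i(\{i,j\})=\gamma_2(\rho_2-z/2)=2\alpha_2-(2+z)\alpha_2^2\le\frac1{2+z}.\tag{8}$$
We also have
$$\rho_m+1=\frac2{mw_m}=\frac{2(m-1)}{m\alpha_m}=2\sqrt{\frac{m-1}{m\gamma_m}}.\tag{9}$$
Monotonicity therefore gives $\frac n{n+1}\le\frac{\rho_{n+1}+1}{\rho_n+1}\le\frac{n^2}{n^2-1}$. Together with $\alpha_n<1$, this yields
$$\rho_n>1-\frac2n,\qquad \rho_n-1\le Z_n\le\frac{(2n-1)\rho_n+1}{n-1}.\tag{10}$$
Finally, let $a=\lim\alpha_m\in(0,1]$ and $D^2=\lim G_m=2/a-1\ge1$.

**Proof of Lemma 4.2.** We first show that $0<g_2<g_3<\cdots$. Clearly $g_2=2\alpha_2(1-\alpha_2)>0$. The concave function $f(\alpha)=2\alpha-\frac{m+1}m\alpha^2$ satisfies $f(\alpha_m)>g_m$. It also satisfies $f(1)=\frac{m-1}m\ge g_m$, since $\frac{m-1}m$ is the maximum of the quadratic defining $g_m$. As $\alpha_{m+1}\in[\alpha_m,1)$, we get $g_{m+1}=f(\alpha_{m+1})>g_m$.

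Suppose $k\in C$ and $k'\in C'\ne C$ have the same location, with $u_k(C)\ge u_{k'}(C')$. The vector sum in (7) is the same for $k'$ in $C+k'$ as for $k$ in $C$. Since $g$ strictly increases and $w$ does not increase, $u_{k'}(C+k')>u_k(C)$. For a singleton $C$, this inequality is $g_2>0$. So $k'$ has an improving move. □

**Proof of Lemma 4.3.** We have $Q_x(A+i)=\frac{n-1}nr_i^2$ and
$$Q_x(A+i+j)=\frac{(n-1)(r_i^2+r_j^2)+z}{n+1}.$$
Substituting in (7) gives (4), and subtraction gives (5). □

By (4), if the triangle formed by $A,i,j$ is nondegenerate, then $(p_i,p_j,z)$ can be varied freely in a neighborhood by changing its side lengths. The same is true of $(p_i,p_j,q_j)$.

**Lemma A.1 (Pursuit).** *Let $\tau>0$, $\xi=\tau/a^2<D^2$ and $R=\sqrt{D^2-\xi}$. Suppose that:*

*(i) either $p_i<\tau<q_i$ and $q_j<0<p_j$, or $q_i<\tau<p_i$ and $p_j<0<q_j$;*

*(ii) $u_i(\{i,j\})<\tau$;*

*(iii) $\xi<r_i^2+2Rr_i$, $\ \xi<z$, and $r_j^2<r_i^2+z$.*

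*Then some planar instance has no Nash stable structure.*

*Proof.* Place $A$ at the origin, and add a group $P$ of $M$ agents at $y=(1+R/r_i)x_i$. By (7), in any coalition containing $P$, the gain of a member at $x$ tends to $a^2(D^2-\|x-y\|^2)$ as $M\to\infty$. For $i$, this limit is $\tau$. For $A$ and $j$ it is negative, because (iii) gives $\|y\|^2=(R+r_i)^2>D^2$ and
$$\|y-x_j\|^2=R^2+z+\frac R{r_i}(r_i^2+z-r_j^2)>D^2.$$

Take $M$ large and suppose a Nash stable structure exists. By Lemma 4.2, neither $A$ nor $P$ is split. By individual rationality, neither $A$ nor $j$ is with $P$. By (ii) and $\tau>0$, agent $i$ is with $A$ or with $P$. Hence $j$ is with $A$ or alone.

Under the first alternative in (i), stability requires that $i$ be with $A$ exactly when $j$ is, and that $j$ be with $A$ exactly when $i$ is not. This is impossible. The second alternative exchanges the two roles. □

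We will use the following **critical triangle**, for $0<\omega<\rho_n$:
$$r_j^2=G_n,\qquad r_i^2=(1-\omega/\rho_n)G_n,\qquad z=Z_n-\omega.\tag{11}$$
By (4), it has $p_j=q_j=0$, $p_i=\gamma_n\omega$ and $q_i=\gamma_{n+1}\omega$. Suppose it is nondegenerate and $\tau$ lies strictly between $p_i$ and $q_i$. Then an arbitrarily small change of $(p_j,q_j)$ gives (i). The other hypotheses of Lemma A.1 are strict, so it suffices to check them at (11).

**Proof of Theorem 4.1.** Theorem 3.1 gives (c)⇒(b), and (b)⇒(a) is immediate. Suppose that $\gamma_m$ is not constant. We construct a planar instance without a Nash stable structure.

**Case 1: $\gamma_3>1$.** Since $\gamma_m\to a^2\le1$, there is a least $n\ge3$ with $\gamma_{n+1}<\gamma_n$, and it satisfies $\gamma_n>1$. By (9) and (10), $\frac13<\rho_n<1-\frac1n$, and
$$\rho_{n+1}+1>\frac n{\sqrt{n^2-1}}(\rho_n+1).$$
Use (11) with $\omega=\frac34\rho_n$. Then $r_j<1\le D$, $r_i=r_j/2$, and
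$$z=\tfrac54\rho_n+(n+1)(\rho_{n+1}-\rho_n)>\tfrac54\rho_n>\tfrac34r_j^2.$$
By (10) and $(n+\frac14)\rho_n>1$, also $z<\frac94r_j^2$. So the triangle is nondegenerate, and $r_j^2<r_i^2+z$.

Moreover, $z>\frac23$. For $n\ge4$ we have $z>\frac54\rho_{n+1}>\frac34$. For $n=3$ we have $\rho_4-\rho_3>0.08$, so $z>\frac5{12}+0.32$. Hence (8) gives $u_i(\{i,j\})<\frac38$.

Since $\sqrt{2/3}<\alpha_3<1$, we have $g_n\ge g_3>\frac12$, so $p_i=\frac34g_n>\frac38$. Choose $\tau$ strictly between $\max(q_i,\frac38)$ and $p_i$. Then (ii) holds, and
$$\xi<p_i/\alpha_n^2=\tfrac34r_j^2<z.$$
Thus $R>r_j/2$, and $r_i^2+2Rr_i>\frac34r_j^2>\xi$. Lemma A.1 applies.

**Case 2: $\gamma_3\le1$ and $\rho_3\le\rho_2$.** Since $g_3>g_2$, we have $\gamma_3>\gamma_2$. Take $n=2$, put $b=1/\alpha_3\ge\sqrt{3/2}>\frac65$, and set
$$r_i^2=2b-2,\qquad z=\tfrac73b-2,\qquad r_j^2=\tfrac83b-2.$$
These satisfy $0<r_i^2<z<r_j^2<r_i^2+z$, so they form an acute triangle. By (4),
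$$q_j=0\le\gamma_2(\rho_2-\rho_3)=p_j,\qquad p_i=2\alpha_2-2b\alpha_2^2\le\frac1{2b}=q_i.$$

Consider first $\tau=\frac1{2b}$. By (8), $u_i(\{i,j\})\le\frac3{7b}<\tau$. Since $a\ge1/b$, we have $\xi\le\frac1{2a}\le\frac b2<z$ and $R^2\ge\frac3{2a}-1\ge\frac12$. Therefore
$$r_i^2+2Rr_i\ge2b-2+2\sqrt{b-1}>b/2\ge\xi.$$
So (ii) and (iii) hold strictly. Now raise $p_i$ slightly, keeping $p_j,q_j$ fixed. By (5), this makes $q_i>p_i$. A much smaller change of $(p_j,q_j)$ gives $q_j<0<p_j$. Lemma A.1 applies with $\tau$ just below $q_i$.

In the remaining cases, $\gamma_3\le1$ and $\rho_3>\rho_2$, so $Z_2>2\rho_2$. Let $n\ge2$ be least with $\gamma_{n+1}\ne\gamma_n$.

**Case 3: $Z_n>2\rho_2$.** We have $(2n+1)\rho_n>1$. This follows from (10) when $n\ge3$, and from $\alpha_2\le\alpha_3<\frac56$ when $n=2$. Hence (10) gives $0<Z_n<4G_n$.

Use (11) with small $\omega$, and take $\tau$ strictly between $p_i$ and $q_i$. As $\omega\to0$, we have $r_i^2\to r_j^2=G_n$, $z\to Z_n$ and $\xi\to0$. So the triangle is nondegenerate and (iii) holds. By (8), $u_i(\{i,j\})<0$. Lemma A.1 applies.

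**Case 4: $Z_n\le2\rho_2$.** Here $n\ge3$. Write $c=\gamma_2=\dots=\gamma_n\le1$ and $\mu=2/\sqrt c\ge2$. Then $\rho_m=\mu\sqrt{1-1/m}-1$ for $2\le m\le n$. Since $Z_n<2\rho_n$, we have $\rho_{n+1}<\rho_n$. As $g_{n+1}>g_n$, the ratio $\lambda=\gamma_{n+1}/c$ exceeds $1$.

We use $n+2$ agents. Place $i,j$ at $(0,\pm\sqrt z/2)$, the group $A$ at $(-L,0)$, and a group $B=\{e\}$ of one agent at $(L',0)$. Superscripts indicate the group to which $p$ and $q$ refer, so (4) applies to $B$ with $2$ in place of $n$. Set
$$\omega=\frac{Z_2-Z_n}{n+2}>0,\qquad z=Z_2-3\omega=Z_n+(n-1)\omega,$$
$$L^2=\frac n{n-1}(\rho_n-\omega)-\frac z4,\qquad L'^2=2\rho_2-\frac z4.$$
By (4), both $i$ and $j$ then have $p^A=q^B=c\omega$ and $p^B=q^A=0$.

*Step 1: the configuration exists.* We have $1.742\mu-2<Z_2<1.743\mu-2$. By (10), $Z_n\ge\rho_3-1$, so
$$\omega\le(2\rho_3-\rho_2+1)/5<0.186\mu.$$
In particular, $z>0$. Write $G_n=\mu v-v^2$ with $v=\sqrt{n/(n-1)}\in(1,1.225)$. Since $\mu\ge2$,
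$$\mu-1.06<\mu-1-(v-1)^2\le G_n\le1.225\mu-1.45-(v-1)^2.$$
Furthermore,
$$L^2>G_n-0.436\mu+0.5-\tfrac34\omega,\qquad L'^2>0.978\mu-1.5+\tfrac34\omega.$$
Both right-hand sides are positive, so we may take $L,L'>0$.

*Step 2: $e$ has negative gain in every coalition containing $A+e$.* The bounds of Step 1 give
$$\tfrac14L^2+2L'^2-G_n>0.928\mu-1.79>0,$$
$$\tfrac54L^2+L'^2-G_n>0.648\mu-1.14>0.$$
Since $LL'\ge\min(L^2,L'^2)$, it follows that $(L'+L/2)^2>G_n$. Such a coalition has size $m\in\{n,n+1,n+2\}$. The horizontal distance from $e$ to the mean of its other members is $L'+\frac{n-1}{m-1}L\ge L'+L/2$.

By (7), it remains to show that $G_{n+1},G_{n+2}<G_n$. Using $\alpha_{n+2}\ge\alpha_{n+1}$, both are at most
$$G_{n+1}+\frac1{n(n+1)}=\frac{(n-1)\rho_n+Z_n+\frac1{n+1}}n<\frac{n+1}n\rho_n<G_n.$$
The first strict inequality uses $Z_n\le2\rho_2$ and $2(\rho_n-\rho_2)>0.21\mu>\frac14$.

*Step 3: $i$ prefers $A+i$ to $\{i,j\}$.* By (8), we need $\rho_2-z/2<\omega$, which is equivalent to $\omega<3(\rho_3-\rho_2)$. This holds because $3(\rho_3-\rho_2)>0.32\mu$.

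*Step 4: perturbation.* The two triangles share only the side $ij$, so the four values $p$ and the value $z$ can be varied independently. Small changes preserve Steps 2 and 3.

First give both agents $p^B=\eta$, for a small $\eta>0$, and $p^A=s$. By (4), the conditions $q^A=\eta$ and $q^B=s$ read
$$(n-1)s-cz=(n+1)\eta/\lambda-cZ_n,\qquad 3s+cz=\eta+cZ_2.$$
This system in $(s,z)$ is nonsingular, so it has a solution close to the original values. Next, for a much smaller $\epsilon>0$, keep $z$ and set
$$p^A=s\pm\epsilon,\qquad p^B=\eta\pm\sqrt\lambda\,\epsilon,$$
with the upper sign for $i$ and the lower sign for $j$. By (4), $q^A=\eta\pm\lambda\epsilon$ and $q^B=s\pm\sqrt\lambda\,\epsilon$. All eight gains are positive, and since $\lambda>1$,
$$q_i^A>p_i^B,\quad q_i^B>p_i^A,\qquad q_j^A<p_j^B,\quad q_j^B<p_j^A.\tag{12}$$

In a Nash stable structure, $A$ is not split, and $e$ is not with $A$ by Step 2. Neither $i$ nor $j$ is alone, since joining the coalition of $A$ gives a positive gain. They do not form a coalition by themselves, by Step 3. So each is with $A$ or with $B$. By (12), $j$ moves if they are together, and $i$ moves if they are apart. This is a contradiction. □

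**Proof of Corollary 4.4.** By Theorem 4.1, the rule is a Helmert rule with some parameter $t$. By (3), every error is at least $(1-t)^2\sigma^2$, and this value is the limit considered in (a). So (a) forces $t=1$. In (b), $w_2\le\frac12$ forces $t\le1/\sqrt2$, and $(1-1/\sqrt2)^2=3/2-\sqrt2$. □

### A.3 Omitted Proofs in Section 5

In a normalized instance under FedAvg, $E_k(C)=\|x_k-x_C\|^2+1/m$. Hence, in an individually rational structure, every agent is within distance $1$ of her coalition's centroid.

**Proof of Theorem 5.1(a).** Place agents $e,i,j$ at $0$, $0.4$ and $-0.55$. Place two groups of $M$ agents at $1.133$ and $-1.31$, with $M$ large.

In a Nash stable structure, neither group is split. The groups are in different coalitions, because they are more than $2$ apart. Only $i$ can be with the right group, and only $j$ with the left one. Their gains, to four decimals, are:

| | $\{i,j\}$ | With $e$ only | Adjacent group, as $M\to\infty$ | $\{e,i,j\}$ |
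|---|---|---|---|---|
| $i$ | 0.2744 | 0.4600 | 0.4627 | 0.4642 |
| $j$ | 0.2744 | 0.4244 | 0.4224 | 0.4167 |

So each is with $e$ or with her adjacent group. Agent $i$ is with $e$ exactly when $j$ is, and $j$ is with $e$ exactly when $i$ is not. This is impossible. □

**Proof of Theorem 5.1(b).** We realize an odd cycle of preferences, a standard obstruction in hedonic games. There are three groups $A_1,A_2,A_3$, each located at one point, of sizes $M_1=M$, $M_2=M^3$ and $M_3=M^9$. There are also three single agents $1,2,3$. Indices are taken modulo $3$, and agent $l$ is called adjacent to $A_l$ and $A_{l+1}$. All limits are as $M\to\infty$.

*Construction.* Put $\epsilon_l=1/(M_l(M_l+2))$, $\delta=1/M$ and $\eta=M^{-18}$. At each adjacent group, we prescribe an agent's gain $p$ without the other adjacent agent and her gain $q$ with that agent. The table lists the intervals $[p-\frac35,\ q-\frac35]$.

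| Agent $l$ | At $A_l$ | At $A_{l+1}$ |
|---|---|---|
| 1 | $[\delta,\ \delta+\eta+\epsilon_1\delta]$ | $[\delta+\eta,\ \delta+6\eta+\epsilon_2(\delta+3\eta)]$ |
| 2 | $[-2\eta,\ 3\eta]$ | $[-\eta,\ 2\eta]$ |
| 3 | $[-\eta,\ 2\eta]$ | $[0,\ \eta]$ |

For large $M$, the second interval in each row lies in the interior of the first.

At $A_l$ we have $n=M_l+1$, $\rho_n=1$, $Z_n=2$ and $\gamma_{n+1}/\gamma_n=1+\epsilon_l$. The prescribed values satisfy (5), so (4) determines three squared side lengths that produce them. Since $q-p=O(M_l^{-2})$, these satisfy
$$r_i^2,\ r_j^2\to\tfrac25,\qquad z=2-p_i-p_j+O(1/M_l)\to\tfrac45.$$
Place the single agents at the vertices of the triangle with these three values of $z$. Place each group outside this triangle, over the corresponding side.

The limit is an equilateral triangle with an isosceles right triangle on each side. In this limit, each group is at distance $(1+\sqrt3)/\sqrt5>1$ from the other groups and from its nonadjacent agent. Take a group's location as the origin, and let $\Sigma$ be the sum of the locations of any subset of its adjacent agents. For large $M$,
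$$\|\Sigma\|^2<1,\qquad\langle x_k,\Sigma\rangle<\tfrac12\quad\text{for each adjacent agent }k.\tag{13}$$
Suppose that a structure is individually rational and individually stable.

*Step 1: each group lies in one coalition, together with adjacent agents only.* We treat $l=3,2,1$ in turn. Let $N$ be the number of agents outside $A_l\cup\dots\cup A_3$, so that $N^2/M_l\to0$. By the cases already treated, only these $N$ agents can share a coalition with members of $A_l$.

At most one coalition is contained in $A_l$. Otherwise, a member of a smallest such coalition would move to another and be accepted. So at most $N+1$ coalitions meet $A_l$. The largest of them, $C$, has size $m\ge M_l/(N+1)$. Since $N/m\to0$, its centroid tends to the location of $A_l$. By individual rationality, $C$ contains only members of $A_l$ and adjacent agents.

With $A_l$ as the origin and $\Sigma=\sum_{k\in C}x_k$, the error of $k\in C$ is the value of $\|x_k-s\Sigma\|^2+s$ at $s=1/m$. By (13), this function increases on $s\ge0$. So all of $C$ would accept another member of $A_l$. Her error would be below $\frac1{m+1}+\frac1{(m+1)^2}<\frac1m$, while her current error is at least $\frac1m$ by the choice of $C$. Hence $A_l\subseteq C$.

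*Step 2: a single agent is always accepted by the coalition of an adjacent group.* The other adjacent agent, if present, accepts because $q>p$. By (13), the error of the group's members falls from at least $\frac1m$ to below $\frac1{m+1}+\frac1{(m+1)^2}$.

*Step 3: contradiction.* A coalition consisting only of single agents gives each an error of at least $\frac12$. This is clear for sizes $1$ and $2$, and for size $3$ the error tends to $\frac35$. Joining an adjacent group gives an error tending to $\frac25$. So each agent $l$ is with $A_l$ or $A_{l+1}$.

By Step 2 and the nesting of her intervals, agent $l$ is with $A_l$ exactly when agent $l-1$ is with $A_l$, that is, exactly when agent $l-1$ is not with $A_{l-1}$. The statements "agent $l$ is with $A_l$" must therefore alternate in truth value around a cycle of length three, which is impossible. □
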